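# A sharp characterization of strong duality in nonconvex optimization with finitely many constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the minimization of an arbitrary function over an arbitrary set under $m$ equality and inequality constraints, with finite optimal value. To the constraints we attach an index $\ell\le m$, computed from those linear combinations of the constraint functions that are nonnegative. We prove that Lagrangian strong duality holds if and only if one slope, taken over convex combinations of $\ell+1$ image points, is negative. No convexity, constraint qualification or primal attainment is assumed. For a single inequality we recover the theorem of Flores-Bazán, Flores-Bazán and Vera. Whenever the range of the constraint map is a compact convex set or a convex polyhedron, $\ell+1$ is the least number of points that works for all objectives. For quadratic data on $\mathbb R^n$ it can be replaced by the largest $r$ with $r(r+1)/2\le\ell+1$, and this is optimal in terms of $\ell$. In particular, for quadratic problems with $\ell\le1$, strong duality is equivalent to exactness of the linear penalty function.

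**Keywords** Strong duality · Nonconvex optimization · Exact penalty · Quadratic programming

**Mathematics Subject Classification** 90C26 · 90C46 · 90C20 · 52A35

## 1 Introduction and statement of the problem

Let $C$ be a nonempty set, $f:C\to\mathbb R$, $g=(g_1,\dots,g_m):C\to\mathbb R^m$ and $E\subseteq[m]\doteq\{1,\dots,m\}$. We study the problem

$$\mu\doteq\inf_{x\in K}f(x),\qquad K\doteq\{x\in C:\ g_i(x)=0\ (i\in E),\ \ g_i(x)\le0\ (i\notin E)\}.\tag{P}$$

The constraints read $g(x)\in-P$, where $P\doteq\{p\in\mathbb R^m_+:p_i=0\ (i\in E)\}$. With $P^*=\{\lambda\in\mathbb R^m:\lambda_i\ge0\ (i\notin E)\}$, the Lagrangian dual is

$$\nu\doteq\sup_{\lambda\in P^*}q(\lambda),\qquad q(\lambda)\doteq\inf_{x\in C}\,[f(x)+\langle\lambda,g(x)\rangle].\tag{D}$$

Always $\nu\le\mu$. *Strong duality* means that $q(\lambda)=\mu$ for some $\lambda\in P^*$, and such a $\lambda$ is called a *multiplier*. We write $F=(f,g)$.

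For a single inequality and finite $\mu$, Flores-Bazán, Flores-Bazán and Vera [12, Theorem 4.4] proved that strong duality holds if and only if $\operatorname{cone}(F(C)-\mu(1,0)+\operatorname{int}\mathbb R^2_+)$ is pointed and

$$\beta\doteq\sup\Big\{\frac{g(x)}{f(x)-\mu}:\ x\in C,\ f(x)<\mu\Big\}<0,$$

where $\sup\emptyset=-\infty$. A single equality was later treated in [8], and one quadratic inequality together with linear equalities in [11].

With several constraints, two kinds of criteria are known. Those of Flores-Bazán and Mastroeni [13] cover general cone constraints, but they involve the convex hull of the whole image set. Conditions on single points, such as $\beta<0$, characterize a weaker property, namely exact penalization [7, 9]. This is equivalent to strong duality for the sharp augmented Lagrangian, for which see the recent work of Peng, Kasimbeyli, Flores-Bazán and Yao [16].

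We determine how many points have to be combined in order to characterize strong duality for the ordinary Lagrangian. Let $\operatorname{co}_kA$ be the set of convex combinations of at most $k$ points of $A$, and put

$$d(y)\doteq\sum_{i\in E}|y_i|+\sum_{i\notin E}\max\{y_i,0\},\qquad \beta_k\doteq\sup\Big\{\frac{d(y)}{u-\mu}:\ (u,y)\in\operatorname{co}_kF(C),\ u<\mu\Big\}.$$

Thus $\beta_1\le\beta_2\le\dots\le0$, and $\beta_1=\beta$ for a single inequality. Consider the convex cones

$$N\doteq\{\lambda\in\mathbb R^m:\langle\lambda,g(x)\rangle\ge0\ \ \forall x\in C\},\qquad N_I\doteq\{\lambda\in N:\lambda_i\ge0\ \ \forall i\notin I\},$$

and define the *index* of the constraints by

$$\ell\doteq\max_{E\subseteq I\subseteq[m]}\big(|I|-\dim N_I\big).\tag{1.1}$$

It does not depend on $f$. Our main result (Theorem 4.1) is that, for finite $\mu$,

$$\text{strong duality holds}\iff\beta_{\ell+1}<0 .$$

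For every feasible system such that $g(C)$ is a compact convex set or a convex polyhedron, no smaller number of points works for all objectives (Theorem 4.4).

The criterion with $m+1$ points is a routine consequence of Helly's theorem, in line with the classical description of (D) as a convexification [14]. Related estimates of the duality gap count only the constraints that can be active together [19]. What is new here, to our knowledge, is the exact number $\ell+1$. It can equal $2$ with arbitrarily many constraints (Example 4.6). It can also equal $m$ although the duality gap is zero and no nontrivial convex combination is feasible (Example 4.5).

Section 2 contains notation and two lemmas. Section 3 shows that $\ell+1$ points determine the dual value. Section 4 proves the characterization and its optimality. Section 5 treats quadratic problems, for which about $\sqrt{2\ell}$ points suffice.

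## 2 Notation and preliminary results

For a set $A$ we write $\operatorname{co}A$ for its convex hull, $\operatorname{cone}A=\bigcup_{t\ge0}tA$, and $A^*=\{\lambda:\langle\lambda,a\rangle\ge0\ \forall a\in A\}$. Cones need not be convex, and the dimension of a cone is that of its linear span. For $I\subseteq[m]$, $\mathbb R^I$ is the span of the unit vectors $e_i$, $i\in I$, and $y_I$ is the projection of $y$ onto $\mathbb R^I$. The symmetric matrices of order $n$ form the space $\mathbb S^n$, and the positive semidefinite ones form the cone $\mathbb S^n_+$. Note that $g(C)\subseteq N^*$.

For $\rho\ge0$ set

$$\theta_k(\rho)\doteq\inf_{(u,y)\in\operatorname{co}_kF(C)}[u+\rho\, d(y)],\qquad \nu(\rho)\doteq\max\{q(\lambda):\lambda\in P^*,\ \|\lambda\|_\infty\le\rho\}.$$

The maximum, possibly $-\infty$, is attained because $q$ is upper semicontinuous. Since $\rho\,d(y)=\max\{\langle\lambda,y\rangle:\lambda\in P^*,\|\lambda\|_\infty\le\rho\}$, the minimax theorem [18] gives

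$$\nu(\rho)=\inf_{(u,y)\in\operatorname{co}F(C)}[u+\rho\, d(y)]\le\theta_k(\rho).\tag{2.1}$$

If $\mu$ is finite, the definitions yield, with the convention $-1/(-\infty)=0$,

$$\theta_k(\rho)\ge\mu\iff \beta_k<0\ \text{ and }\ \rho\ge-1/\beta_k.\tag{2.2}$$

In particular, $\beta_1<0$ says that the penalty function $f+\rho\,d\circ g$ is exact for some $\rho$, that is, bounded below by $\mu$ on $C$.

**Lemma 2.1**

(a) *One has $0\le\ell\le m-\dim(N\cap P^*)$, and $\ell=m$ if and only if $N=\{0\}$.*

(b) *If $I$ attains the maximum in (1.1), then $N_I\subseteq\mathbb R^I$.*

(c) *If any $s+1$ of the functions $g_i$ have a nontrivial linear combination that is nonnegative on $C$, then $\ell\le s$.*

*Proof* (a) This follows from $N_{[m]}=N$ and $N_I\supseteq N_E=N\cap P^*$.

(b) Suppose that $\bar\lambda\in N_I$ has $\bar\lambda_i>0$ for some $i\notin I$, and let $I'=I\cup\{i\}$. For each $\lambda\in N_{I'}$ we have $\lambda+t\bar\lambda\in N_I$ when $t$ is large. Hence $N_{I'}$ and $N_I$ have the same span, and $I'$ gives a larger value in (1.1), a contradiction.

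(c) Take $I$ as in (b). Complete a basis of $\operatorname{span}N_I$ to a basis of $\mathbb R^I$ with $\ell$ unit vectors $e_i$, $i\in B\subseteq I$. Then $N\cap\mathbb R^B\subseteq N_I\cap\mathbb R^B=\{0\}$, so the hypothesis forces $\ell=|B|\le s$. □

The next lemma is the classical dimension count of Dubins [10], Barvinok [5] and Pataki [15], in the form we need.

**Lemma 2.2** *Let $\Gamma$ be $\mathbb R^n_+$ or $\mathbb S^n_+$, and let $H$ be a linear map of rank at most $\ell$ on the span of $\Gamma$. Every $t\in\Gamma$ is a finite sum of elements $s\in\Gamma$ with $Hs\in\mathbb R_+Ht$ such that*

- *each $s$ has at most $\ell+1$ nonzero entries, if $\Gamma=\mathbb R^n_+$;*
- *the rank $r$ of each $s$ satisfies $r(r+1)/2\le\ell+1$, if $\Gamma=\mathbb S^n_+$.*

*Proof* We may assume $t\ne0$. The cone $W=\{s\in\Gamma:Hs\in\mathbb R_+Ht\}$ is closed, convex and pointed, so $t$ is a finite sum of generators of its extreme rays [17, Theorem 18.5]. Let $s$ be such a generator. Let $V$ be the space of vectors supported in the support of $s$, or of symmetric matrices whose range lies in the range of $s$, respectively. If $h\in V\cap\ker H$, then $s\pm\varepsilon h\in W$ for small $\varepsilon>0$, whence $h\in\mathbb Rs$. Thus $\dim V\le\ell+1$, which is the assertion. □

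## 3 Lagrangian duality and reducing to $\ell+1$ points

Call a cone $S\subseteq\mathbb R\times\mathbb R^m$ *splitting* if it has the following property. For every linear map $T:\mathbb R^m\to\mathbb R^m$ of rank at most $\ell$, each $(u,y)\in\operatorname{co}S$ is a finite sum of points $(u^j,y^j)\in S$ with $Ty^j\in\mathbb R_+Ty$.

The following proposition is the core of the paper. Its Step 2 uses nonnegative combinations of the constraints in the manner of a facial reduction step [6].

**Proposition 3.1** *There is a constant $M\ge1$, depending only on $N$ and $E$, with the following property. If $S\subseteq\mathbb R\times N^*$ is a splitting cone and $u+d(y)\ge0$ on $S$, then $u+M\,d(y)\ge0$ on $\operatorname{co}S$.*

*Proof* Call a sequence $(S_n,u_n,y_n)$ *bad* if each $S_n$ satisfies the hypotheses and

$$(u_n,y_n)\in\operatorname{co}S_n,\qquad u_n\le-1,\qquad d(y_n)\to0.$$

Suppose that no $M$ works. Normalizing a counterexample for each $M=n$ gives a bad sequence. Among all bad sequences choose one for which

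$$I\doteq\{i\in[m]:(y_n)_i\to0\}$$

has the largest cardinality. Clearly $E\subseteq I$.

*Step 1: $N_I\subseteq\mathbb R^I$.* Let $i\notin I$. Subsequences of bad sequences are bad, so by maximality no subsequence of $(y_n)_i$ tends to $0$. Since also $d(y_n)\to0$, there is $\delta>0$ such that $(y_n)_i\le-\delta$ for all $i\notin I$ and all large $n$. As $y_n\in N^*$, every $\lambda\in N_I$ satisfies

$$0\le\langle\lambda,y_n\rangle\le o(1)-\delta\sum_{i\notin I}\lambda_i .$$

Hence $\lambda_i=0$ for $i\notin I$.

*Step 2: a decomposition that keeps the coordinates in $I$ small.* By Step 1 and (1.1), the subspace $L\doteq\mathbb R^I\cap N_I^\perp$ has dimension $|I|-\dim N_I\le\ell$. Let $T$ be the orthogonal projection onto $L$. Choose a basis $a_1,\dots,a_b$ of $\operatorname{span}N_I$ consisting of elements of $N_I$, and set

$$\sigma(y)\doteq\|Ty\|+\sum_{h=1}^b|\langle a_h,y\rangle|.$$

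This seminorm depends only on $y_I$ and is a norm on $\mathbb R^I$. In particular $\sigma(y_n)\to0$.

Fix $n$. Since $S_n$ is splitting, we can write

$$(u_n,y_n)=\sum_{j=1}^{J}(u^j,y^j),\qquad (u^j,y^j)\in S_n,\qquad Ty^j\in\mathbb R_+Ty_n,$$

where $J\ge1$ and the summands depend on $n$. The vectors $Ty^j$ lie on one ray, and $\langle a_h,y^j\rangle\ge0$ because $y^j\in N^*$. Therefore

$$\sum_j\sigma(y^j)=\sigma(y_n).$$

*Step 3: changing the weights.* Put $c_j\doteq\sigma(y^j)+1/(nJ)>0$ and $\varepsilon_n\doteq\sum_jc_j=\sigma(y_n)+1/n$. Consider the simplex $\Sigma$ and the polytope $\Pi$ given by

$$\Sigma\doteq\Big\{w\in\mathbb R^J_+:\sum_jc_jw_j=\varepsilon_n\Big\},\qquad \Pi\doteq\Big\{w\in\Sigma:\sum_jw_jy^j_i\le0\ \ \forall i\notin I\Big\}.$$

For large $n$, $\Pi$ contains $(1,\dots,1)$. Let $w$ be a vertex of $\Pi$ minimizing $\sum_jw_ju^j$, and put $(u'_n,y'_n)\doteq\sum_jw_j(u^j,y^j)\in\operatorname{co}S_n$. Then

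$$u_n'\le u_n\le-1,\qquad\sigma(y'_n)\le\varepsilon_n\to0,\qquad (y_n')_i\le0\quad(i\notin I).$$

So $(S_n,u_n',y_n')$ is again bad, and $(y_n')_I\to0$.

If $(y'_n)_i=0$ for some $i\notin I$ and infinitely many $n$, a subsequence would contradict the maximality of $I$. Hence, for large $n$, none of the inequalities that cut $\Pi$ out of $\Sigma$ is active at $w$. It follows that $w$ is a vertex of $\Sigma$, so it has a single nonzero entry. Thus $(u_n',y_n')\in S_n$, which gives $1\le-u'_n\le d(y_n')$. This contradicts $d(y'_n)\to0$. □

From now on $M$ denotes this constant. The proof does not give its value.

**Theorem 3.2** *For every $f:C\to\mathbb R$, every $k\ge\ell+1$ and every $\rho\ge0$,*

$$\nu(\rho)\le\theta_k(\rho)\le\nu(M\rho).\tag{3.1}$$

*Consequently $\nu=\lim_{\rho\to\infty}\theta_{\ell+1}(\rho)$, and the duality gap is zero if and only if this limit equals $\mu$.*

*Proof* The first inequality is (2.1). For $\rho=0$ all three terms equal $\inf_Cf$. So assume that $\rho>0$ and that $c\doteq\theta_k(\rho)$ is finite. Let

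$$A\doteq\Big\{\Big(\frac{f(x)-c}{\rho},\,g(x)\Big):x\in C\Big\},\qquad S\doteq\operatorname{cone}(\operatorname{co}_{\ell+1}A).$$

Then $S\subseteq\mathbb R\times N^*$, and $u+d(y)\ge0$ on $S$ because $k\ge\ell+1$.

A point of $\operatorname{co}S$ is a combination, with weights $t\in\mathbb R^n_+$, of the points of $A$ given by some $x^1,\dots,x^n\in C$. Applying Lemma 2.2 to $t$ and $Hs=\sum_js_jTg(x^j)$ shows that $S$ is splitting.

Proposition 3.1 now yields $u+M\rho\,d(y)\ge c$ on $\operatorname{co}F(C)$. By (2.1), $\nu(M\rho)\ge c$. The last assertion follows because $\nu(\rho)\uparrow\nu$. □

## 4 Characterizing strong duality: the case with finitely many constraints

### 4.1 The characterization

Consider the Fritz John condition

$$\exists\,(\gamma,\lambda)\in(\mathbb R_+\times P^*)\setminus\{0\}:\qquad\gamma(f(x)-\mu)+\langle\lambda,g(x)\rangle\ge0\quad\forall x\in C.\tag{FJ}$$

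When $E=\emptyset$ and $\mu$ is finite, (FJ) is equivalent to the pointedness of $\operatorname{cone}(F(C)-\mu(1,0)+\operatorname{int}\mathbb R^{m+1}_+)$, by [12, Theorem 3.1]. Hence, for $m=1$ and $E=\emptyset$, the equivalence of (a) and (c) below is exactly [12, Theorem 4.4].

**Theorem 4.1** *Let $\mu$ be finite, and let $\ell$ be the index (1.1). Then these conditions are equivalent:*

(a) *strong duality holds;*

(b) $\beta_{\ell+1}<0$;

(c) *(FJ) holds and $\beta_{\min\{m,\,\ell+1\}}<0$.*

*When they hold,*

$$-\frac1{\beta_{\ell+1}}\le\min\{\|\lambda\|_\infty:\lambda\text{ is a multiplier}\}\le-\frac M{\beta_{\ell+1}}.\tag{4.1}$$

*Proof* (a) ⟹ (b), (c): Let $\lambda$ be a multiplier. Then (FJ) holds with $(1,\lambda)$, and (2.1) gives $\theta_k(\|\lambda\|_\infty)\ge\mu$ for every $k$. By (2.2), $\beta_k<0$ and $\|\lambda\|_\infty\ge-1/\beta_k$ for every $k$. This includes the lower bound in (4.1).

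(b) ⟹ (a): Put $\rho=-1/\beta_{\ell+1}$. By (2.2) and Theorem 3.2,

$$\mu\le\theta_{\ell+1}(\rho)\le\nu(M\rho)\le\mu.$$

The maximum defining $\nu(M\rho)$ is attained, so there is a multiplier of norm at most $M\rho$.

(c) ⟹ (a): If $\ell<m$, then (c) contains (b). If $\ell=m$, then $N=\{0\}$ by Lemma 2.1(a). So $\gamma>0$ in (FJ), and $\lambda/\gamma$ is a multiplier. □

**Remark 4.2** The weights in the definition of $\beta_k$ can be eliminated. Fix $\rho$ and $x^1,\dots,x^k\in C$, and write $(u(t),y(t))=\sum_jt_jF(x^j)$ for $t$ in the unit simplex. The function $u(t)+\rho\,d(y(t))$ is linear on each polytope obtained by prescribing $y_i(t)\ge0$ or $y_i(t)\le0$ for every $i$. Its minimum is therefore attained at a vertex of one of these polytopes. If that vertex has $s$ positive entries, they are determined by Cramer's rule from $\sum_jt_j=1$ and $s-1$ of the equations $y_i(t)=0$. Only such combinations are needed to compute $\theta_k$ and $\beta_k$.

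For instance, with one constraint of either type, strong duality holds if and only if $\beta_1<0$ and

$$g(x)(f(x')-\mu)\ge g(x')(f(x)-\mu)\quad\text{whenever }\ g(x')<0<g(x).$$

Slack variables give a version for arbitrary cones in $\mathbb R^m$. We do not claim that the number of points is optimal there.

**Corollary 4.3** *Replace $P$ by any closed convex cone $Q\subseteq\mathbb R^m$, and $d(y)$ by $\inf_{p\in Q}\|y+p\|_1$. If $\mu$ is finite, strong duality holds if and only if $\beta_k<0$ for $k=m+1-\dim(N\cap Q^*)$.*

*Proof* Apply Theorem 4.1 to the minimization of $f(x)$ over $(x,p)\in C\times Q$ subject to the $m$ equalities $g(x)+p=0$. The cone $N$ becomes $N\cap Q^*$, so the index is $m-\dim(N\cap Q^*)$. The optimal value, the multipliers and the numbers $\beta_k$ are those of the original problem. □

### 4.2 Optimality of the number of points

**Theorem 4.4** *Assume that $K\ne\emptyset$, that $\ell\ge1$, and that $g(C)$ is a compact convex set or a convex polyhedron. Then there is a continuous piecewise linear function $\psi$ on $\mathbb R^m$ such that, for $f=-\psi\circ g$, the value $\mu=0$ is attained, $\beta_\ell\le-1$, and strong duality fails.*

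*Hence $\ell+1$ is the least $k$ such that $\beta_k<0$ implies strong duality for every objective with finite optimal value.*

The function $\psi$ will be an order statistic. This choice is suggested by the near-unanimity operations of Baker and Pixley [4].

*Proof* Put $Z=g(C)$, let $I$ attain the maximum in (1.1), and let $P_I\doteq\{p\in P:p_I=0\}$. By Lemma 2.1(b), $L\doteq\mathbb R^I\cap N_I^\perp$ has dimension $\ell$. The cone $\operatorname{cone}Z+P_I$ is convex and $(\operatorname{cone}Z+P_I)^*=N_I$. The bipolar theorem therefore gives

$$L\subseteq N_I^*=\overline{\operatorname{cone}Z+P_I}.\tag{4.2}$$

*Step 1: a feasible point with enough active constraints.* Choose $z\in Z\cap(-P)$ for which $A\doteq\{i\in I:z_i=0\}$ has the largest cardinality. Note that $E\subseteq A$. We claim that $v\mapsto v_A$ is injective on $L$.

Otherwise there is $v\in L$ with $v_A=0$ and, after a change of sign, with some positive coordinate. Let $\tau\doteq\min\{-z_i/v_i:v_i>0\}>0$. Then $z+\tau v$ lies in $-P$, and it vanishes on $A$ and at one further index of $I$.

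By (4.2), $v=\lim(s_nz_n+p_n)$ with $s_n\ge0$, $z_n\in Z$ and $p_n\in P_I$. Since $Z$ is convex,

$$\frac{z+\tau(s_nz_n+p_n)}{1+\tau s_n}\in Z+P_I .$$

Along a subsequence, $1/(1+\tau s_n)\to\kappa\in[0,1]$. The set $Z+P_I$ is closed under either hypothesis on $Z$. Hence $\kappa(z+\tau v)=z'+p$ with $z'\in Z$ and $p\in P_I$. Then $z'\in Z\cap(-P)$ has more zero coordinates in $I$ than $z$, a contradiction.

The claim implies that there is $B\subseteq A$ with $|B|=\ell$ such that $v\mapsto v_B$ maps $L$ bijectively onto $\mathbb R^B$. Renumber the constraints so that $B=\{1,\dots,\ell\}$.

*Step 2: the objective.* Put $y_0\doteq0$. Let $\psi(y)$ be the second smallest of the $\ell+1$ numbers $y_0,y_1,\dots,y_\ell$, counted with multiplicity, and let $f=-\psi\circ g$.

For each $y$, at most one index $j\in\{0,\dots,\ell\}$ satisfies $y_j<\psi(y)$. Given $\ell$ points of $Z$, there is thus an index $j$ such that $\psi(y)\le y_j$ at all of them. Consequently every $(u,y)\in\operatorname{co}_\ell F(C)$ satisfies $u\ge-y_j\ge-d(y)$ for some $j$.

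So $\mu\ge\theta_\ell(1)\ge0$. Since $z_B=0$, we have $\psi(z)=0$, and hence $\mu=0$ is attained. By (2.2), $\beta_\ell\le-1$.

*Step 3: there is no multiplier.* Suppose that $\lambda\in P^*$ satisfies $\psi(y)\le\langle\lambda,y\rangle$ on $Z$. The function $\psi$ is continuous, positively homogeneous, and unchanged by adding elements of $P_I$, while $\langle\lambda,\cdot\rangle\ge0$ on $P_I$. By (4.2) the inequality extends to $L$.

For $1\le j\le\ell$ take $v^j\in L$ with $v^j_B=-e_j$, and put $v^0=-\sum_{j=1}^\ell v^j$. Then $\psi(v^0)=1$, and $\psi(v^j)=0$ for $j\ge1$. Therefore

$$1=\sum_{j=0}^\ell\psi(v^j)\le\Big\langle\lambda,\sum_{j=0}^\ell v^j\Big\rangle=0,$$

which is absurd. The final assertion follows from Theorem 4.1 and the monotonicity of $\beta_k$ in $k$. □

For a particular nonconvex set $g(C)$, fewer points may suffice. However, every closed convex cone $N$ arises from a system covered by Theorem 4.4: take $g$ to be the identity on the intersection of $N^*$ with the closed unit ball. So no number depending only on $N$ and $E$ improves on $\ell+1$.

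**Example 4.5** Let $m\ge2$, $E=\emptyset$, $g(x)=x$ and

$$C=\{x\in\mathbb R^m:\ x_1^2+\dots+x_{m-1}^2\le x_m\le1\}.$$

Then $K=\{0\}$. Testing with the points $te_i+t^2e_m$, $i<m$, gives $N=\mathbb R_+e_m$, so $\ell=m-1$.

The objective of Theorem 4.4 is minus the second smallest of $0,x_1,\dots,x_{m-1}$. It satisfies $f(x)\ge-\sqrt{x_m}$, so $q(\rho e_m)\ge-1/(4\rho)$ for $\rho>0$. Thus the duality gap is zero, (FJ) holds with $(0,e_m)$, and $\beta_{m-1}<0$. Nevertheless there is no multiplier. In particular, the criterion "pointedness and $\beta_1<0$" of [12] does not extend to two inequalities.

**Example 4.6** Let $C\subseteq\mathbb R^n$ be arbitrary. Suppose that some constraints keep $x$ out of pairwise disjoint open balls, $g_i(x)=r_i^2-\|x-a_i\|^2\le0$ with $r_i>0$. Suppose that all the other constraint functions are nonnegative on $C$, as for squared equations or for complementarity constraints on an orthant. For two of the balls,

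$$-\frac{g_i(x)}{r_i}-\frac{g_j(x)}{r_j}\ge2\big(\|x-a_i\|+\|x-a_j\|-r_i-r_j\big)\ge0.$$

Lemma 2.1(c) gives $\ell\le1$. For any number of constraints and any objective with finite $\mu$, strong duality is therefore equivalent to $\beta_2<0$.

## 5 An application: the nonconvex quadratic case

In this section $C=\mathbb R^n$, and $f,g_1,\dots,g_m$ are polynomials of degree at most two. They need not be convex or homogeneous.

**Theorem 5.1** *Let $r$ be the largest integer with $r(r+1)/2\le\ell+1$.*

(a) *For quadratic data, (3.1) holds for every $k\ge r$. If $\mu$ is finite, strong duality holds if and only if $\beta_r<0$.*

(b) *For every $\ell\ge2$ there is a quadratic problem of index $\ell$ with $\mu=0$ and $\beta_{r-1}<0$ for which strong duality fails.*

*Proof* (a) As in Theorem 3.2, we may assume that $\rho>0$ and that $c=\theta_k(\rho)$ is finite. Write $\hat x=(1,x)$. There is a linear map $\Phi:\mathbb S^{n+1}\to\mathbb R\times\mathbb R^m$ such that

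$$\Phi(\hat x\hat x^\top)=\Big(\frac{f(x)-c}\rho,\,g(x)\Big)\quad\forall x\in\mathbb R^n.$$

Let $S\doteq\{\Phi(X):X\in\mathbb S^{n+1}_+,\ \operatorname{rank}X\le r\}$. The closed cone $\{(u,y)\in\mathbb R\times N^*:u+d(y)\ge0\}$ contains the images of all matrices $\sum_{j=1}^rt_j\hat x^j(\hat x^j)^\top$ with $t_j\ge0$. These matrices are dense among the positive semidefinite matrices of rank at most $r$, so that cone contains $S$.

Moreover $\operatorname{co}S=\Phi(\mathbb S^{n+1}_+)$, and $S$ is splitting by the matrix case of Lemma 2.2. Proposition 3.1 and (2.1) give $\nu(M\rho)\ge c$. The characterization follows from (2.2), as in Theorem 4.1.

(b) Put $s=\ell+1-r(r+1)/2$. Minimize $-\|x\|^2$ over $(x,z)\in\mathbb R^r\times\mathbb R^s$ under the $\ell$ equalities

$$x_ix_j=0\ \ (i<j),\qquad x_i^2-x_r^2=0\ \ (i<r),\qquad z=0.$$

Since $r\ge2$, only the origin is feasible, and $\mu=0$. A linear combination of the constraint functions is a traceless quadratic form in $x$ plus a linear form in $z$. It is nonnegative only if all its coefficients vanish. So $N=\{0\}$ and the index is $\ell$. The Hessian of every Lagrangian has negative trace, so $\nu=-\infty$.

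For a convex combination of $r-1$ points, the matrix $X=\sum_ht_hx^h(x^h)^\top\in\mathbb S^r_+$ is singular. We have $u=-\operatorname{tr}X$ and

$$d(y)\ge\sum_{i<j}|X_{ij}|+\sum_{i<r}|X_{ii}-X_{rr}|.$$

The right-hand side vanishes only at multiples of the identity. It therefore has a positive minimum on the compact set of singular positive semidefinite matrices of trace one. By homogeneity, $\beta_{r-1}<0$. □

If $\ell\le1$, then $r=1$. In that case strong duality is equivalent to exactness of the penalty function $\pi_\rho\doteq f+\rho\,d\circ g$, whatever the number of constraints. This leads to the following optimality conditions.

**Theorem 5.2** *Let the data be quadratic, with $\ell\le1$ and $K\neq\emptyset$.*

(a) *A point $\bar x\in K$ minimizes $\pi_\rho$ on $\mathbb R^n$ for some $\rho\ge0$ if and only if there is $\lambda\in P^*$ such that*

$$\nabla(f+\langle\lambda,g\rangle)(\bar x)=0,\qquad\langle\lambda,g(\bar x)\rangle=0,\qquad\nabla^2(f+\langle\lambda,g\rangle)\in\mathbb S^n_+.\tag{5.1}$$

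(b) *Suppose that $f+\langle\hat\lambda,g\rangle$ has a positive definite Hessian for some $\hat\lambda\in P^*$. Then (P) has solutions and $\nu=\mu$. Moreover, strong duality holds if and only if each solution is a local minimizer of $\pi_\rho$ for some $\rho\ge0$.*

*Proof* (a) If $\bar x$ minimizes $\pi_\rho$, then $\theta_1(\rho)=f(\bar x)=\mu$. By (2.2) and Theorem 5.1 there is a multiplier $\lambda$. The inequalities $\mu\le f(\bar x)+\langle\lambda,g(\bar x)\rangle\le\mu$ show that $\langle\lambda,g(\bar x)\rangle=0$ and that $\bar x$ minimizes the Lagrangian. This gives (5.1). Conversely, (5.1) implies $\pi_\rho\ge f+\langle\lambda,g\rangle\ge f(\bar x)$ for $\rho=\|\lambda\|_\infty$.

(b) The value $\mu\ge q(\hat\lambda)$ is finite. For $\rho\ge\|\hat\lambda\|_\infty$ we have $\pi_\rho\ge f+\langle\hat\lambda,g\rangle$. So $\pi_\rho$ has a minimizer $x_\rho$, which lies in the compact set $\{f+\langle\hat\lambda,g\rangle\le\mu\}$.

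Take $\rho_j\to\infty$ with $x_{\rho_j}\to x^*$. Since $\rho_j\,d(g(x_{\rho_j}))\le\mu-f(x_{\rho_j})$ is bounded, $x^*\in K$. Theorem 5.1 gives

$$\mu\le f(x^*)\le\lim_j\theta_1(\rho_j)=\nu\le\mu .$$

Hence $x^*$ solves (P) and $\nu=\mu$.

If $x^*$ is a local minimizer of some $\pi_\rho$, then $\theta_1(\rho_j)\ge\pi_\rho(x_{\rho_j})\ge\mu$ for large $j$. So $\beta_1<0$, and strong duality holds. Conversely, if $\lambda$ is a multiplier, every solution minimizes $\pi_\rho$ for $\rho=\|\lambda\|_\infty$. □

For a single equality, part (a) is essentially Yuan's lemma [20]. By Lemma 2.1(c), the hypothesis $\ell\le1$ holds under the pairwise condition of Argue, Kılınç-Karzan and Wang [2, Proposition 1]. That condition, and its extensions by Arima, Kim and Kojima [3], ensure that the cone of the semidefinite relaxation is generated by rank-one matrices. The equality $\nu=\mu$ in (b) overlaps with those results. The additional content here is the criterion for dual attainment, which Example 5.4 shows is not a consequence of rank-one generation.

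For two constraints, Ai and Zhang [1] characterized strong duality under Slater's condition when one constraint is strictly convex. Without either assumption, the criterion of [12] remains valid as it stands.

**Corollary 5.3** *For quadratic data with $m\le2$ and finite $\mu$, strong duality holds if and only if (FJ) holds and $\beta_1<0$.*

*Proof* Necessity was shown in the proof of Theorem 4.1. For sufficiency, apply Theorem 5.1 if $\ell\le1$. If $\ell=2$, then $N=\{0\}$, so $\gamma>0$ in (FJ) and $\lambda/\gamma$ is a multiplier. □

**Example 5.4** The corollary fails for three quadratic inequalities. On $\mathbb R^2$ take

$$f(x)=x_1(x_2-2),\qquad g(x)=(x_1,\ x_1^2,\ \|x\|^2-1),\qquad E=\emptyset.$$

Here $K=\{0\}\times[-1,1]$, $\mu=0$, $N=\mathbb R_+e_2$ and $\ell=2$. Condition (FJ) holds with $(0,e_2)$.

If $\|x\|\le2$, then $f(x)\ge-4\max\{x_1,0\}$. If $\|x\|\ge2$, then $|f(x)|\le\frac32\|x\|^2\le2g_3(x)$. Hence $\pi_4\ge0$, and $\beta_1<0$.

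The duality gap is zero, since $q(2,\frac1{4\varepsilon},\varepsilon)\ge-\varepsilon$ for $\varepsilon>0$. The cone of the semidefinite relaxation is a copy of $\mathbb S^2_+$ cut by one homogeneous linear inequality, so it is generated by rank-one matrices (Lemma 2.2 with a map of rank one).

Yet there is no multiplier. Evaluating the Lagrangian at $x=0$ would force $\lambda_3=0$, and then its quadratic part $x_1x_2+\lambda_2x_1^2$ would be indefinite.
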